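# The price of a misspecified prior in Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Bayesian regret bound $\tilde O(\sqrt{\gamma_TT})$ for Gaussian process (GP) optimization needs the prior and the noise model to be exactly right. For general kernels, known ways of dropping these assumptions lose a factor $\sqrt{\gamma_T}$. We show that this loss can be avoided. Let the objective be any random function that is sub-Gaussian with respect to the working kernel and contains an independent copy of the working GP, with variance scaled by $\lambda$. Let the noise be conditionally sub-Gaussian. For every kernel on $N$ points, we construct a confidence sequence and an acquisition rule that, without knowing $\lambda$, attain expected regret $O(\lambda^{-1/4}\sqrt{\gamma_TT}\log^{3/2}(NT))$. The exponent $1/4$ is optimal, even for algorithms that are told the true prior. For some kernels, every convex class that contains most of the GP's sample paths has minimax regret $\tilde\Omega(\gamma_T^{3/4}\sqrt T)$. The main tool is an isolation lemma: the location of the minimizer of any GP determines all of its suboptimality gaps up to logarithmic factors.

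## 1 Introduction

Bayesian optimization (BO) minimizes an unknown function $f^*$ from noisy evaluations, using a GP prior to decide where to look next. If $f^*$ is a draw from that prior and the noise is Gaussian, the regret after $T$ queries is $\tilde O(\sqrt{\gamma_TT})$, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010). The proof relies on the exact posterior. It is lost under errors as mild as

- a kernel that is off by a constant factor,
- an additive component of $f^*$ that is not Gaussian, or
- noise that is non-Gaussian or heteroscedastic.

Neiswanger and Ramdas (2021) proposed keeping the GP only as a working model. They replace the prior by a function class, and the posterior band by a confidence sequence (CS) built from a martingale. They point out that this robustness has a cost, but they do not quantify it or prove a regret bound. For general kernels, the tools developed since then lead to regret $\tilde O(\gamma_T\sqrt T)$, which says nothing once $\gamma_T\ge\sqrt T$.

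**We show that, for every kernel, errors of the above kind cost only a logarithmic factor in the regret bound, and we find the rate at which the cost grows as the prior gets worse.** We measure the quality of the prior by the fraction $\lambda$ of its variance that is really present in $f^*$. The rest of $f^*$ may be any process whose fluctuations are no larger than the prior's. The price of robustness is a factor $\lambda^{-1/4}$.

**Outline.** Table 1 summarizes the results. Section 2 gives the background and defines the class of true priors. Section 3 proves the isolation lemma and uses it to build the CS. Section 4 proves the upper and lower bounds on regret. Section 5 covers related work and what remains open.

| Assumption on $f^*$ | Regret, up to logarithms | Source |
|---|---|---|
| Drawn from the working GP, Gaussian noise | $\sqrt{\gamma_TT}$ | Srinivas et al. (2010) |
| Fixed, in the unit ball of the kernel's Hilbert space | $\sqrt{\gamma_TT}$ | Valko et al. (2013) |
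| Misspecified, $\lambda\ge1/\gamma_T$ | $\min\{\lambda^{-1/4}\sqrt{\gamma_TT},\ \gamma_T^{1/3}T^{2/3}\}$, tight | Corollary 8 |
| Misspecified, $\lambda=0$ and $\gamma_T\ge T^{2/5}$ | $\gamma_T^{1/3}T^{2/3}$, tight | Corollary 8 |
| Fixed, in any convex class of GP probability $3/4$ | at least $\gamma_T^{3/4}\sqrt T$ for some kernels | Theorem 7 |

*Table 1. The upper bounds hold for every kernel. "Tight" refers to the worst kernel with a given information gain.*

## 2 Mathematical background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Gaussian processes.** The domain $\mathcal X$ has $N\ge2$ points. Since $N$ enters only through logarithms, $\mathcal X$ can be a fine grid in a continuous domain. The working prior is $\mathrm{GP}(0,\kappa)$, with $\kappa(x,x)\le1$.

Write $\kappa(x,y)=\langle\phi_x,\phi_y\rangle$ with $\phi_x\in\mathbb R^N$. We assume the $\phi_x$ are distinct, merging points if necessary. A draw from the prior is $g(x)=\langle\phi_x,Z\rangle$ with $Z$ standard normal. The unit ball of the reproducing kernel Hilbert space (RKHS) consists of the functions $x\mapsto\langle\phi_x,u\rangle$ with $|u|\le1$. For $v\in\mathbb R^{\mathcal X}$, let $|v|_\kappa=|\sum_xv_x\phi_x|$, which is the standard deviation of $\langle v,g\rangle$. Let $e_x$ denote the indicator of $x$.

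A *design* is a list of points $x_1,\dots,x_n$, with repetitions allowed. If $K$ is its Gram matrix, put
$$w(y)=(K+I)^{-1}\big(\kappa(x_i,y)\big)_{i\le n},\qquad r(y)=e_y-\sum_iw_i(y)e_{x_i}.$$
With unit working noise variance, the posterior mean at $y$ is $\sum_iw_i(y)Y_i$. Its error is $\langle r(y),f\rangle$ minus a weighted sum of noise terms, so the posterior variance is
$$\sigma^2(y)=|r(y)|_\kappa^2+|w(y)|^2.\tag{1}$$

For $B\subseteq\mathcal X$, let $\gamma_n(B)$ be the maximum of $\frac12\log\det(I+K)$ over designs of length $n$ in $B$. Write $\gamma_n=\gamma_n(\mathcal X)$ and $\bar\gamma_n=\max\{1,\gamma_n\}$.

The *greedy design* on $B$ repeatedly adds a point of $B$ with the largest posterior variance, breaking ties in a fixed way. It does not depend on any observations. We write $w_{B,n}$, $r_{B,n}$ and $\sigma_{B,n}$ for the quantities above, computed from its first $n$ points $x_1,\dots,x_n$. Variances decrease with $n$, and $\sum_{i\le n}\log(1+\sigma^2_{B,i-1}(x_i))\le2\gamma_n(B)$ (Srinivas et al., 2010, Lemma 5.3). Since $u\le\log_2(1+u)$ on $[0,1]$, it follows that
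$$\max_{y\in B}\sigma^2_{B,n}(y)\le3\gamma_n(B)/n.\tag{2}$$

**Bayesian optimization.** Let $\mathcal D_t$ be the sigma-field generated by the first $t$ observations and any internal randomness of the algorithm. An acquisition rule picks a $\mathcal D_{t-1}$-measurable point $X_t$ and observes $Y_t=f^*(X_t)+\epsilon_t$. About the noise we assume only that
$$\mathbb E[e^{s\epsilon_t}\mid f^*,\mathcal D_{t-1}]\le e^{s^2/2}\quad\text{for all }s\in\mathbb R.\tag{3}$$
Let $x^*$ minimize $f^*$. The *gap* of $y$ is $\Delta(y)=f^*(y)-f^*(x^*)$, and the regret is $\mathrm{Reg}_T=\sum_{t\le T}\Delta(X_t)$.

**Misspecified priors.** Call a random function $f$ *dominated* by $\kappa$ if
$$\mathbb E\exp\langle v,f\rangle\le\exp\{(1+|v|_\kappa^2)/2\}\quad\text{for all }v\in\mathbb R^{\mathcal X}.$$
Chernoff's bound then gives, for $u>0$,
$$\Pr\big(\langle v,f\rangle>u|v|_\kappa\big)\le e^{(1-u^2)/2}.\tag{4}$$
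Every fixed function in the RKHS unit ball is dominated. So is every series $\sum_i\xi_i\psi_i$ with independent centered 1-sub-Gaussian coefficients and $\sum_i\psi_i\psi_i^\top\preceq\kappa$, where $\preceq$ is the Loewner order.

For $\lambda\in[0,1]$, let $\mathcal P_\lambda(\kappa)$ be the set of laws of dominated functions of the form
$$f^*=f_0+\sqrt\lambda\,g,\qquad g\sim\mathrm{GP}(0,\kappa)\text{ independent of }f_0.$$
This class grows as $\lambda$ decreases, and it is closed under mixtures. It contains the law of $\sqrt{1-\lambda}\,f_1+\sqrt\lambda\,g$ for every dominated $f_1$ independent of $g$.

It also contains $\mathrm{GP}(0,\kappa')$ whenever $\lambda\kappa\preceq\kappa'\preceq\kappa$. So a kernel that is right up to a constant factor gives a constant $\lambda$, once the working variance is inflated by that factor. A Matérn kernel with wrong lengthscales and signal variance is one example. At $\lambda=0$ we assume only that the working prior is conservative.

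**Failure of the posterior band.** The following variant of an example of Hamidi and Bayati (2020) shows that even $\lambda=0.99$ is a real problem. Let $\kappa$ make $f(1),\dots,f(J)$ independent standard normals, and add a point $0$ with $f(0)=J^{-1/2}\sum_jf(j)$. Let $f^*\sim\mathrm{GP}(0,\lambda\kappa)$, with standard normal noise.

Query each $j\ge1$ once, observing $Y$, and query it again, observing $Y'$, if $Y<0$. The working posterior mean at $j$ is $Y/2$ or $(Y+Y')/3$. Its expectation is
$$\tfrac13\,\mathbb E[(Y'-Y/2)\mathbf 1\{Y<0\}]=\frac{1-\lambda}{6\sqrt{2\pi(1+\lambda)}}.$$
At the point $0$, the posterior mean is therefore wrong by order $(1-\lambda)\sqrt J$, while the posterior standard deviation is below one.

**Martingales and confidence sequences.** Ville's (1939) inequality says that a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\exists t:M_t\ge u)\le1/u$. A CS of level $\alpha$ over a class $\mathcal F$ is a sequence of $\mathcal D_t$-measurable bands $[L_t,U_t]$ such that, for every fixed $f^*\in\mathcal F$,
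$$\Pr\big(L_t\le f^*\le U_t\text{ for all }t\big)\ge1-\alpha.$$

## 3 Deriving a confidence sequence of posterior width

For a design fixed in advance, (1), (3) and (4) show that the posterior band is valid under every dominated prior. The band fails in the example because the rule chooses among $2^J$ designs after looking at $f^*$. A union bound over polynomially many designs would cost only a logarithm.

The difficulty is that a rule with low regret must place its designs on the nearly optimal points of $f^*$, and there can be exponentially many such sets. We show that $N^2$ fixed sets approximate them well enough.

### 3.1 Constructing the gap profiles

For $x\in\mathcal X$, define a cone and a *gap profile* by
$$\mathcal C_x=\{u:\langle\phi_y-\phi_x,u\rangle\ge0\text{ for all }y\},\qquad a_x(y)=\max_{u\in\mathcal C_x,\ |u|\le1}\langle\phi_y-\phi_x,u\rangle.$$
Thus $a_x(y)$ is the largest gap at $y$ among functions in the RKHS unit ball that are minimized at $x$. It depends only on the working kernel. The next lemma says that adding a GP to any function opens all gaps at once to nearly this size.

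**Lemma 1 (isolation).** *Fix any $b:\mathcal X\to\mathbb R$. Let $f=b+g$ with $g\sim\mathrm{GP}(0,\kappa)$, and let $x^*$ be the almost surely unique minimizer of $f$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(y)-f(x^*)\ge\ell(\delta)\,a_{x^*}(y)\quad\text{for all }y,\qquad\text{where }\ \ell(\delta)=\frac{c\,\delta}{\log^{3/2}(N/\delta)}.$$

*Proof.* Put $s=\delta/(1+3\log N)$. For $z\in\mathbb R^N$, define
$$F_z(y)=\frac{b(y)}{1+s}+\langle\phi_y,z\rangle,\qquad P_x=\{z:x\text{ minimizes }F_z\}.$$
The polyhedra $P_x$ cover $\mathbb R^N$ and overlap only in null sets, so the numbers $\pi_x=\Pr(Z\in P_x)$ sum to one. When $\pi_x>0$, let $\bar z_x=\mathbb E[Z\mid Z\in P_x]$. For any vector $u$, a change of variables and Jensen's inequality give
$$\Pr(Z-u\in P_x)=\pi_x\,\mathbb E\big[e^{-\langle u,Z\rangle-|u|^2/2}\,\big|\,Z\in P_x\big]\ge\pi_x\,e^{-\langle u,\bar z_x\rangle-|u|^2/2}.\tag{5}$$
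We use (5) three times.

First, taking $u=-\bar z_x$ gives
$$|\bar z_x|^2\le2\log(1/\pi_x).\tag{6}$$

Second, fix $y$, let $u$ attain the maximum in $a_x(y)$, and put $t=1/(1+|\bar z_x|)$. If $Z-tu\in P_x$, then $Z\in P_x$ because $u\in\mathcal C_x$, and moreover $F_Z(y)-F_Z(x)\ge t\,a_x(y)$. By (5) this event has probability at least $\pi_x/e$, since $t|\bar z_x|+t^2/2\le1$. The map $z\mapsto F_z(y)-F_z(x)$ is affine and is nonnegative on $P_x$. Taking its conditional expectation gives
$$F_{\bar z_x}(y)-F_{\bar z_x}(x)\ge\frac{a_x(y)}{e(1+|\bar z_x|)}\quad\text{for every }y.\tag{7}$$

Third, let $E_x=\{Z-s\bar z_x\in P_x\}$. The factor $1/(1+s)$ in the definition of $F$ gives the identity
$$f=F_{Z-s\bar z_x}+sF_{\bar z_x}.$$
On $E_x$ both terms on the right are minimized at $x$. Hence $x^*=x$ almost surely on $E_x$, and $f(y)-f(x)$ is at least $s$ times the right side of (7) for every $y$. In particular, the events $E_x$ are almost surely disjoint. By (5) and (6),
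$$\Pr(E_x)\ge\pi_xe^{-(s+s^2/2)|\bar z_x|^2}\ge\pi_x\big(1-3s\log(1/\pi_x)\big).$$

Sum this over the $x$ with $\pi_x\ge s/N$. These have total mass at least $1-s$, and the entropy of $\pi$ is at most $\log N$. So one of their events $E_x$ occurs with probability at least $1-s-3s\log N=1-\delta$. For such $x$, (6) gives $|\bar z_x|\le\sqrt{2\log(N/s)}$. Finally, $s/\{e(1+\sqrt{2\log(N/s)})\}\ge\ell(\delta)$ when $c$ is small enough. ∎

An upper bound on the gaps comes from duality. The Euclidean projection of $\phi_y-\phi_x$ onto $\mathcal C_x$ has length $a_x(y)$. The remainder lies in the polar cone, which is generated by the vectors $\phi_x-\phi_{y'}$. So there are coefficients $q_{y'}\ge0$ such that
$$v_{x,y}=e_y-e_x+\sum_{y'}q_{y'}(e_{y'}-e_x)\quad\text{satisfies}\quad|v_{x,y}|_\kappa=a_x(y).$$
Fix one such vector for each pair $(x,y)$. Every function $f$ that is minimized at $x$ satisfies
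$$f(y)-f(x)\le\langle v_{x,y},f\rangle.\tag{8}$$

**Theorem 2.** *Let the law of $f^*$ belong to $\mathcal P_\lambda(\kappa)$ with $\lambda>0$. With probability at least $1-2\delta$, for all $y$,*
$$\sqrt\lambda\,\ell(\delta)\,a_{x^*}(y)\ \le\ \Delta(y)\ \le\ \sqrt{1+2\log(N^2/\delta)}\;a_{x^*}(y).$$

*Proof.* For the lower bound, condition on $f_0$ and apply Lemma 1 with $b=f_0/\sqrt\lambda$. For the upper bound, apply (4) to the $N^2$ vectors $v_{x,y}$ and use (8). Each bound fails with probability at most $\delta$. ∎

So the $\log_2N$ bits that identify $x^*$ determine the whole gap function, up to a factor $\tilde O(\lambda^{-1/2})$. No smoothness, stationarity or eigenvalue decay is needed.

### 3.2 Constructing the confidence sequence

Let $\mathcal B$ be the family of sets $\{y:a_x(y)\le u\}$, for $x\in\mathcal X$ and $u\ge0$. It has at most $N^2$ members, and $\mathcal X$ is one of them. Fix $\alpha\in(0,1)$ and put
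$$\beta_n=\sqrt{1+2\log(8N^3n^2/\alpha)}.$$
Our function class $\mathcal F$ consists of all $f$ such that, for all $x,y\in\mathcal X$, $B\in\mathcal B$ and $n\ge1$,
$$|f(y)|\le\beta_1,\qquad|\langle v_{x,y},f\rangle|\le\beta_1a_x(y),\qquad|\langle r_{B,n}(y),f\rangle|\le\beta_n|r_{B,n}(y)|_\kappa.\tag{9}$$
This class is convex, and it contains the RKHS ball of radius $\beta_1$.

Consider the first $n$ points of the greedy design on $B\in\mathcal B$. Match the $k$th occurrence of a point in this design with the $k$th query made at that point. Call $(B,n)$ *complete* once all $n$ entries have been matched. Then let $\mu_{B,n}$ be the working posterior mean computed from the matched observations alone.

Define $[L_t(y),U_t(y)]$ by intersecting $[-\beta_1,\beta_1]$ with the intervals
$$\mu_{B,n}(y)\pm\sqrt2\,\beta_n\,\sigma_{B,n}(y)\tag{10}$$
over all pairs $(B,n)$ that are complete at time $t$. That is, $L_t$ is the largest lower endpoint and $U_t$ is the smallest upper endpoint. The bands can only shrink with $t$.

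**Proposition 3.** *Under (3) and any acquisition rule, $[L_t,U_t]$ is a CS of level $\alpha$ over $\mathcal F$. Every dominated prior gives $\mathcal F$ probability at least $1-\alpha$.*

*Proof.* Fix $f^*\in\mathcal F$ and a triple $(B,n,y)$. Write $w=w_{B,n}(y)$ and $r=r_{B,n}(y)$. Let $W_t=w_i$ if query $t$ is matched with entry $i$ of the design, and let $W_t=0$ otherwise. Then $W_t$ is $\mathcal D_{t-1}$-measurable and $\sum_tW_t^2\le|w|^2$. By (3), for each real $s$,
$$M_t=\exp\Big\{s\sum_{i\le t}W_i\epsilon_i-\frac{s^2}2\sum_{i\le t}W_i^2\Big\}$$
is a nonnegative supermartingale. Ville's inequality with $s=\pm\beta_n/|w|$ gives
$$\Pr\Big(\exists t:\Big|\sum_{i\le t}W_i\epsilon_i\Big|>\beta_n|w|\Big)\le2e^{-\beta_n^2/2}\le\frac{\alpha}{4N^3n^2},$$
and this is trivial if $w=0$. These probabilities sum to less than $\alpha$ over all triples. Outside these events, (9) and (1) show that every complete pair satisfies
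$$|\mu_{B,n}(y)-f^*(y)|\le\beta_n(|r|_\kappa+|w|)\le\sqrt2\,\beta_n\sigma_{B,n}(y).$$

For the second claim, (4) shows that a constraint in (9) with multiplier $\beta_n$ fails with probability at most $\alpha/(4N^3n^2)$. The total is at most $\frac\alpha4\big(\frac{N+N^2}{N^3}+\frac{\pi^2}6\big)<\alpha$. ∎

Like the CS of Neiswanger and Ramdas, this one is valid for a fixed function under any acquisition rule. The multiplier in (10) does not involve the information gain. In exchange, the band narrows only when a listed design is completed, so the acquisition rule should aim to complete them.

## 4 Regret under misspecification

### 4.1 The acquisition rule

The rule runs in stages $j=1,2,\dots$, with target widths $\theta_j=2^{1-j}\beta_1$ and $\theta_0=2\beta_1$. Let $[L,U]$ be the band at the start of stage $j$.

**(1) Find the candidates.** Put $A_j=\{y:L(y)\le\min U+\theta_{j-1}\}$.

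**(2) Choose a listed design.** Among the sets $B\in\mathcal B$ that contain $A_j$, let $B_j$ minimize $\max_{y\in B}U(y)-\min L$, and call the minimum $\Gamma_j$. Let $n_j$ be the least $n\ge1$ with
$$2\sqrt2\,\beta_n\max_{y\in B_j}\sigma_{B_j,n}(y)\le\theta_j.$$
It exists by (2), because $\gamma_n\le\frac N2\log(1+n)$.

**(3) Exploit.** Query a minimizer of $U$ for $k_j=\lceil n_j\max\{1,\Gamma_j/\theta_j\}\rceil$ rounds.

**(4) Explore.** Query the first $n_j$ points of the greedy design on $B_j$.

The only inputs are $\kappa$ and $\alpha$. We first give a guarantee for fixed functions. For $\rho\ge1$, say that $f^*$ has *distortion at most $\rho$* if
$$\ell_0\,a_x\le\Delta\le\rho\,\ell_0\,a_x\quad\text{for some }x\in\mathcal X\text{ and }\ell_0>0.$$
By convention, every function has distortion at most $\infty$.

**Proposition 4.** *Let $f^*\in\mathcal F$ have distortion at most $\rho$. On the event that the CS covers $f^*$, which has probability at least $1-\alpha$, for all $T$,*
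$$\mathrm{Reg}_T\le C\beta_T\min\big\{\sqrt{\rho\,\bar\gamma_TT},\ \bar\gamma_T^{1/3}T^{2/3}\big\}.$$

*Proof.* The bands shrink, so $\mathcal X=A_1\supseteq A_2\supseteq\cdots$. Stage $j$ completes $(B_j,n_j)$, after which the band has width at most $\theta_j$ on $A_j$. Hence at the start of stage $j$ the width is at most $\theta_{j-1}$ on $A_j$, also for $j=1$.

Both $x^*$ and any minimizer of $L$ lie in $A_j$. Therefore
$$f^*(x^*)-\theta_{j-1}\le\min L\le f^*(x^*)\le\min U\le f^*(x^*)+\theta_{j-1}.\tag{11}$$
It follows that $\Delta\le3\theta_{j-1}=6\theta_j$ on $A_j$.

Next we check that, for every $y\in\mathcal X$,
$$\Delta(y)\le U(y)-\min L\le2\Delta(y)+4\theta_j.\tag{12}$$
The first inequality follows from coverage. If $y\in A_j$, then $U(y)\le f^*(y)+\theta_{j-1}$. Otherwise $y\in A_i\setminus A_{i+1}$ for some $i<j$. In that case $\Delta(y)>\theta_i$, so $U(y)\le f^*(y)+\theta_i\le f^*(y)+\Delta(y)$. In both cases, (11) gives the second inequality.

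If $\rho<\infty$, the set $\{y:a_x(y)\le6\theta_j/\ell_0\}$ belongs to $\mathcal B$, contains $A_j$, and has gaps at most $6\rho\theta_j$. So (12) gives $\Gamma_j\le16\rho\theta_j$. We also always have $\Gamma_j\le2\beta_1$.

By (11), each exploitation round of stage $j$ has regret at most $2\theta_j$. By (12), its exploration rounds have total regret at most $n_j\Gamma_j\le k_j\theta_j$, and they begin by time $T$ only if $k_j\le T$. So stage $j$ contributes at most $3\theta_j\min\{k_j,T\}$ to $\mathrm{Reg}_T$.

Suppose that $D$ satisfies
$$\min\{n_j,T\}\le D/\theta_j^2\quad\text{for all }j.\tag{13}$$
Since $\min\{k_j,T\}\le2\min\{n_j,T\}\max\{1,\Gamma_j/\theta_j\}$, we get
$$\mathrm{Reg}_T\le3\sum_j\min\Big\{T\theta_j,\ \frac{32\rho D}{\theta_j},\ \frac{4\beta_1D}{\theta_j^2}\Big\}\le C\min\big\{\sqrt{\rho DT},\ (\beta_1D)^{1/3}T^{2/3}\big\}.\tag{14}$$
The last step sums geometric series on either side of the value of $\theta$ at which the first term meets the second, or the third.

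It remains to find $D$. If $1\le n<n_j$ and $n\le T$, then (2) gives
$$\theta_j^2<24\beta_T^2\gamma_n(B_j)/n.\tag{15}$$
Since $\theta_j\le\beta_T$, condition (13) holds with $D=\beta_T^2(1+24\gamma_T)$. ∎

### 4.2 The upper bound

**Theorem 5.** *Let $\kappa$ be any kernel on $N$ points with $\kappa(x,x)\le1$, let $T\ge2$, and run the rule with $\alpha=T^{-2}$. For every $\lambda\in[0,1]$, every true prior in $\mathcal P_\lambda(\kappa)$ and all noise satisfying (3),*
$$\mathbb E\,\mathrm{Reg}_T\le C\log^{3/2}(NT)\,\min\big\{\lambda^{-1/4}\sqrt{\bar\gamma_TT},\ \bar\gamma_T^{1/3}T^{2/3}\big\}.$$

*Proof.* By Proposition 3, with probability at least $1-2\alpha$ the function $f^*$ lies in $\mathcal F$ and is covered. We always have $\mathrm{Reg}_T\le2T\|f^*\|_\infty$, and (4) gives $\mathbb E\|f^*\|_\infty^2\le C\log N$. By Cauchy–Schwarz, the exceptional event contributes at most $C\sqrt{\log N}$. Since $\beta_T\le C\sqrt{\log(NT)}$, Proposition 4 gives the second bound.

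Now let $\lambda>0$, and let $\ell_*$ be the largest number in $[0,\beta_1]$ with $\Delta\ge\ell_*a_{x^*}$. If $f^*\in\mathcal F$, then (8) and (9) give $\Delta\le\beta_1a_{x^*}$. So $f^*$ has distortion at most $\rho=\beta_1/\ell_*$.

Lemma 1, applied conditionally on $f_0$, gives $\Pr(\ell_*<\sqrt\lambda\,\ell(\delta))\le\delta$ for every $\delta$. Integrating quantiles,
$$\mathbb E\sqrt\rho\le\lambda^{-1/4}\sqrt{\beta_1}\int_0^1\ell(\delta)^{-1/2}\,d\delta\le C\lambda^{-1/4}\sqrt{\beta_1}\,\log^{3/4}N.$$
Proposition 4 now gives the first bound. ∎

For constant $\lambda$, this is one logarithmic factor above the well-specified bound $O(\sqrt{\gamma_TT\log(NT)})$.

**Remark: the role of $\lambda$.** Neiswanger and Ramdas trade belief in the prior against robustness through a "belief parameter", and they ask whether it can be set automatically. Our $\lambda$ is a different quantity with a similar meaning, and it does not have to be set. Coverage does not depend on it, and the rule adapts to it through the observed values $\Gamma_j$.

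Inequality (15) involves only the information gain of a nearly optimal set, so the same rule can do better for particular kernels. Appendix A proves the following.

**Corollary 6.** *Let $\kappa$ be a Matérn kernel of any smoothness $\nu>0$, restricted to $N$ points of $[0,1]^d$. Let the true prior lie in $\mathcal P_\lambda(\kappa)$ with $\lambda>0$, and assume (3). With probability at least $1-3\alpha$, for all $T$,*
$$\mathrm{Reg}_T\le C'\Big(\frac{\log(2NT/\alpha)}{\alpha\lambda}\Big)^{C'}\sqrt T,$$
*where $C'$ depends only on $d$ and the parameters of the kernel.*

### 4.3 The lower bound

**Theorem 7.** *Let $p\ge5$ be prime, let $m$ be an integer with $1\le m\le\sqrt p$, and let $T\ge pm^3$. There is a kernel $\kappa$ on $pm$ points, with $\kappa(x,x)\le1$ and $\gamma_T\le Cp\log(2m)$, for which the following hold under standard normal noise.*

*(a) If $\lambda\le1/(3200\,m^2\log p)$, there is a prior in $\mathcal P_\lambda(\kappa)$ under which every algorithm, even one that knows this prior, has $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{mpT}$.*

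*(b) If $\mathcal G$ is a closed convex class with probability at least $3/4$ under $\mathrm{GP}(0,\kappa)$, every algorithm has $\sup_{f^*\in\mathcal G}\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{mpT}$.*

The construction hides a shallow well at one point. The well leaves a faint trace at other points, which would reveal its location quickly. We arrange for the trace to vanish wherever queries are cheap and to double wherever they are expensive. On average the trace is unchanged, and this keeps the prior dominated.

*Proof.* **The kernel.** Let $\mathcal X=\{1,\dots,p\}\times\{1,\dots,m\}$, and call $j$ the *block* of the point $y=(j,k)$. Define unit vectors
$$u_y=p^{-1/2}\big(e^{2\pi\mathrm i(kt^2+jt)/p}\big)_{t=1}^p\in\mathbb C^p\cong\mathbb R^{2p},$$
and let $G$ be their real Gram matrix. It has rank at most $2p$. By the evaluation of quadratic Gauss sums, $|G(y,y')|\le p^{-1/2}$ for $y\ne y'$.

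Put $h=\frac1{10}\sqrt{pm/T}$ and $\tau=mh$, so that $h\le\tau\le\frac1{10}$. Define
$$\kappa(y,y')=4\tau^2\mathbf 1\{j=j'\}+4h^2G(y,y')+\frac{4h^2m}p\mathbf 1\{y=y'\}.$$
This kernel is positive definite, with diagonal at most $12\tau^2\le1$.

On any design of length $T$, the first two terms give a matrix $K_1$ of rank at most $3p$ and trace at most $8\tau^2T\le pm^3$. The third gives a matrix $K_2$ of trace $4h^2mT/p\le p$. Hence
$$\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2\le3p\log(1+m^3)+p,$$
which proves the bound on $\gamma_T$.

**The prior.** Let $S$ be uniform on $\mathcal X$, and let $\xi_1,\dots,\xi_p$ be uniform signs, all independent. For $y$ in block $j$, put
$$f_0(y)=\tau\xi_j-hG(S,y)\big(1+\xi_j\mathbf 1\{y\ne S\}\big).$$
Call block $j$ *cheap* if $\xi_j=-1$ and *expensive* otherwise. On a cheap block, $f_0(y)=-\tau-h\mathbf 1\{y=S\}$.

Given $S$, we can write $f_0=\psi_0+\sum_{j=1}^p\xi_j\psi_j$. Here $\psi_0=-hG(S,\cdot)$, while $\psi_j(y)=\tau-hG(S,y)\mathbf 1\{y\ne S\}$ on block $j$ and $\psi_j=0$ elsewhere. Let $\bar v_j$ be the sum of $v$ over block $j$. By Cauchy–Schwarz,
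$$\sum_{j=0}^p\langle v,\psi_j\rangle^2\le h^2v^\top Gv+2\tau^2\sum_{j=1}^p\bar v_j^2+\frac{2h^2m}p|v|^2\le\tfrac12|v|_\kappa^2.\tag{16}$$
The inequalities $t\le(1+t^2)/2$ and $\cosh t\le e^{t^2/2}$ now give
$$\mathbb E\exp\langle v,f_0\rangle\le\exp\{\tfrac12+\tfrac14|v|^2_\kappa\}.$$
So the law of $f_0+\sqrt\lambda\,g$ lies in $\mathcal P_\lambda(\kappa)$ whenever $\lambda\le1/2$.

**The well is hard to find.** Fix $b\in(0,1]$ and a function $q$ with $\|q\|_\infty\le bh/4$. We claim that if $f^*=bf_0+q$, then every algorithm has
$$\Pr(\mathrm{Reg}_T\ge bhT/4)\ge1/8.\tag{17}$$

With probability at least $1/4$, more than half of the blocks are cheap and $S$ lies in a cheap block. Condition on this event and on the signs. Then $S$ is uniform on the set $A$ of cheap points, and $|A|\ge\max\{3,pm/2\}$.

Stop the algorithm at time $T$, or just after its $\lceil T/m\rceil$th expensive query if that comes first. Let $T_y$ be the number of queries at $y$ up to then. Let $\mathbb P_y$ be the law of the stopped history when $S=y$. Let $\mathbb P_\circ$ be its law under the reference function that equals $b\tau\xi_j+q$ on block $j$.

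For $y\in A$, the two functions differ by $bh$ at $y$, by nothing at the other cheap points, and by at most $2h/\sqrt p$ at expensive points. The chain rule for relative entropy gives
$$\frac1{|A|}\sum_{y\in A}\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_y)\le\frac{h^2T}{2|A|}+\frac{2h^2}p\Big\lceil\frac Tm\Big\rceil\le\frac{5h^2T}{pm}=\frac1{20}.$$
At most one point has $T_y>T/2$. By the inequalities of Pinsker and Jensen,
$$\frac1{|A|}\sum_{y\in A}\mathbb P_y(T_y\le T/2)\ge1-\frac13-\sqrt{\frac1{40}}\ge\frac12.$$

Every point other than $S$ has gap at least $bh/2$, and every expensive point has gap at least $b\tau$. If $\lceil T/m\rceil$ expensive queries are made by time $T$, the regret is at least $b\tau T/m=bhT$. Otherwise the history runs to time $T$, and $T_S\le T/2$ forces regret at least $bhT/4$. This proves (17).

**Part (a).** Since $2pm\le p^2$,
$$\mathbb E\|g\|_\infty\le\sqrt{12}\,\tau\sqrt{2\log(2pm)}\le7mh\sqrt{\log p}.$$
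By Markov's inequality and the bound on $\lambda$, we have $\sqrt\lambda\|g\|_\infty\le h/4$ with probability at least $1/2$. Condition on such a $g$, and apply (17) with $b=1$ and $q=\sqrt\lambda\,g$. This gives $\mathbb E\,\mathrm{Reg}_T\ge hT/64=\sqrt{mpT}/640$.

**Part (b).** The symmetric convex set $\mathcal G\cap(-\mathcal G)$ has probability at least $1/2$, so it is the unit ball of a seminorm $\|\cdot\|$. The mean of a seminorm of a Gaussian vector is at most an absolute constant times its median (Ledoux and Talagrand, 1991, Section 3.1). Hence $\mathbb E\|g\|\le C$.

Let $\xi_0$ be a further independent sign, and let $Z_0,\dots,Z_p$ be independent standard normals. Conditionally on $S$,
$$\mathbb E\|f_0\|=\mathbb E\Big\|\sum_{j=0}^p\xi_j\psi_j\Big\|\le\sqrt{\frac\pi2}\,\mathbb E\Big\|\sum_{j=0}^pZ_j\psi_j\Big\|\le\sqrt{\frac\pi2}\,\mathbb E\|g\|.$$
The equality holds by symmetry, and both inequalities are Jensen's. The first writes $Z_j=\xi_j|Z_j|$. The second uses (16) to write $g$, in law, as $\sum_jZ_j\psi_j$ plus an independent centered Gaussian vector.

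So for a small absolute constant $b$, we have $\Pr(bf_0\notin\mathcal G)\le1/16$. By (17) with $q=0$, with probability at least $1/16$ both $bf_0\in\mathcal G$ and $\mathrm{Reg}_T\ge bhT/4$. Some fixed function in $\mathcal G$ therefore has expected regret at least $bhT/64$. ∎

With $m=\lfloor\sqrt p\rfloor$, part (b) gives regret $\tilde\Omega(\gamma_T^{3/4}\sqrt T)$. For the same kernel, both the GP and the RKHS ball admit regret $\tilde O(\sqrt{\gamma_TT})$. So a convex class can replace the prior for coverage, as in Proposition 3, but in general it cannot do so for worst-case regret. This is why Proposition 4 depends on the distortion of the individual function.

To compare the two bounds, define
$$\mathfrak R(T,\gamma,\lambda)=\sup_\kappa\ \inf_{\text{algorithms}}\ \sup_{\text{priors in }\mathcal P_\lambda(\kappa)}\mathbb E\,\mathrm{Reg}_T.$$
Here the noise is standard normal, and $\kappa$ ranges over kernels on at most $T^2$ points with $\kappa(x,x)\le1$ and $\gamma_T\le\gamma$.

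**Corollary 8.** *Let $T\ge2$, $C\log T\le\gamma\le T$ and $\lambda\in[0,1]$. Put $\Psi=\min\{\lambda^{-1/4}\sqrt{\gamma T},\ \gamma^{1/3}T^{2/3}\}$. Then*
$$c\,(\log T)^{-5/4}\min\{\Psi,\ \gamma^{3/4}\sqrt T\}\ \le\ \mathfrak R(T,\gamma,\lambda)\ \le\ C\,(\log T)^{3/2}\,\Psi.$$
*In particular, $\mathfrak R=\tilde\Theta(\Psi)$ whenever $\lambda\ge1/\gamma$ or $\gamma\ge T^{2/5}$.*

*Proof.* The upper bound is Theorem 5. For the lower bound, first let $\lambda\le1/(3200\log T)$. By Bertrand's postulate, choose a prime $p\ge5$ of order $\gamma/\log T$, small enough that the kernel of Theorem 7 has $\gamma_T\le\gamma$. Apply Theorem 7(a) with
$$m=\big\lfloor\min\{(3200\lambda\log T)^{-1/2},\ \sqrt p,\ (T/p)^{1/3}\}\big\rfloor\ge1.$$

For larger $\lambda$ we have $\lambda^{-1/4}\le C\log^{1/4}T$. The class $\mathcal P_\lambda(\kappa)$ contains $\mathrm{GP}(0,\kappa)$ itself, so the well-specified lower bound $c\sqrt{\gamma T}/\log T$ of Appendix B suffices.

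Finally, either of the two stated conditions implies $\Psi\le\gamma^{3/4}\sqrt T$. ∎

## 5 Discussion

Martingale confidence sets for kernel regression contain a log-determinant term. This is true of the prior-posterior ratio of Neiswanger and Ramdas (2021), of self-normalized bounds (Chowdhury and Gopalan, 2017), and of their refinements (Flynn and Reeb, 2024). The resulting factor $\sqrt{\gamma_t}$ cannot be removed for all kernels and all adaptive designs (Lattimore, 2023; Hu and Simchi-Levi, 2026). We avoid it by asking for narrow bands on only a short list of designs.

The closest regret bounds for general kernels concern functions within sup-norm distance $\varepsilon$ of an RKHS ball, and they pay $\varepsilon T\sqrt{\gamma_T}$ (Bogunovic and Krause, 2021). A dominated function is typically within about $\sqrt{\gamma_T/T}$ of a ball of radius about $\sqrt{\gamma_T}$, so that route gives $\tilde O(\gamma_T\sqrt T)$. Maran and Szepesvári (2026) remove the amplification under an eigenvalue decay condition on subdomains.

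On the Bayesian side, Simchowitz et al. (2021) bound the effect of a wrong prior by a total variation distance. That distance is close to one between high-dimensional Gaussians whose covariances differ by a constant factor. Ziomek et al. (2024) and Sandberg and Chehreghani (2025) treat a finite list of candidate GP priors, and Wang (2026) treats Matérn priors with estimated variance and lengthscale. Iwazaki (2025) obtained $\tilde O(\sqrt T)$ regret for sufficiently smooth, well-specified Matérn priors by localizing the information gain. Corollary 6 uses that idea.

Several of our ingredients are known. Identity (1) was used for fixed designs by Vakili et al. (2021), and elimination with greedy designs by Li and Scarlett (2022). The union bound over a short list is the description-length argument of adaptive data analysis (Dwork et al., 2015). Adding a Gaussian perturbation to an arbitrary instance follows smoothed analysis (Spielman and Teng, 2004). Our lower bound combines nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020) with informative but expensive actions (Hao et al., 2020).

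Lemma 1 is named after the isolation lemma of Mulmuley et al. (1987). Related results bound the gap between the two best solutions (Beier and Vöcking, 2006), the difference of two Gaussian maxima (Belloni et al., 2024), and the set of near-maximizers of a GP (Ota, 2026). We do not know of an earlier two-sided description of all the gaps, as in Theorem 2.

Three questions remain open.

- **Very small $\lambda$.** Corollary 8 is not tight when both $\lambda<1/\gamma_T$ and $\gamma_T<T^{2/5}$. In part of that range, the sup-norm route above beats Theorem 5. We do not know whether $\tilde O(\gamma_T^{3/4}\sqrt T)$ is attainable for all dominated priors.
- **Gaussian truths.** The hard prior in Theorem 7 is not Gaussian. If the truth is an unknown $\mathrm{GP}(0,\kappa')$ with $\lambda\kappa\preceq\kappa'\preceq\kappa$, Theorem 5 applies, but the best exponent of $\lambda$ may be smaller.
- **Rougher truths and practical rules.** We need the working kernel to dominate the truth, so a function rougher than the working prior is covered only after the kernel is enlarged. Our rule also solves $N^2$ quadratic programs to find the gap profiles. It would be useful to learn a dominating kernel online, and to compute profiles only where they are needed.

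## Appendix A. Matérn kernels: proof of Corollary 6

In this appendix, constants may depend on $d$ and the kernel. The spectral density satisfies $\hat\kappa(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. The squared RKHS norm of $f$ on $\mathbb R^d$ is a constant times $\int|\hat f|^2/\hat\kappa$ (Wendland, 2005, Theorem 10.12), and restricting to $\mathcal X$ does not increase it.

**Gap profiles.** Let $\psi$ be smooth, with $0\le\psi\le1=\psi(0)$, and let it vanish outside the open unit ball. For $y\ne x$, put $s=|y-x|$. The function $-s^\nu\psi((\cdot-x)/s)$ is minimized at $x$ and has gap $s^\nu$ at $y$. Its squared norm is at most
$$C\int|\hat\psi(\omega)|^2(s^2+|\omega|^2)^{\nu+d/2}\,d\omega\le C.$$
Hence $a_x(y)\ge c|y-x|^\nu$.

**Local information gain.** Fix an integer $k>\nu$ and a cube of side $s\le1$. In the spectral representation of $g$, discard the frequencies with $|\omega|>1/s$. For the others, replace $e^{\mathrm i\langle\omega,x\rangle}$ by its Taylor polynomial of degree $k-1$ at the center of the cube. This gives a random polynomial whose error on the cube has variance at most
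$$C\int\min\{1,|s\omega|^{2k}\}\,\hat\kappa(\omega)\,d\omega\le Cs^{2\nu}.$$

Suppose $B$ is covered by $M$ such cubes. On $B$ we then have $\kappa\preceq2\kappa_1+2\kappa_2$, where $\kappa_1$ has rank at most $CM$ and bounded diagonal, and $\kappa_2$ has diagonal at most $Cs^{2\nu}$. The log-determinant bound used in Theorem 7 gives
$$\gamma_n(B)\le CM\log(2n)+Cns^{2\nu}.\tag{18}$$

**Regret.** Put $\ell_0=\sqrt\lambda\,\ell(\alpha)$ and $\rho=\beta_1/\ell_0$. With probability at least $1-3\alpha$, the function $f^*$ lies in $\mathcal F$, is covered by the CS, and satisfies $\Delta\ge\ell_0a_{x^*}$. It then has distortion at most $\rho$.

By the proof of Proposition 4, $\Delta\le\Gamma_j\le16\rho\theta_j$ on $B_j$. So $B_j$ lies within distance $C(\rho\theta_j/\ell_0)^{1/\nu}$ of $x^*$. Cover it by $M\le C(\beta_T\rho/\ell_0)^{d/\nu}$ cubes of side $s=(c\theta_j/\beta_T)^{1/\nu}$.

For small $c$, the second term of (18) contributes at most $\theta_j^2/2$ to the right side of (15). Thus (13) holds with
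$$D=C\beta_T^2(\beta_T\rho/\ell_0)^{d/\nu}\log(2T),$$
and (14) finishes the proof. ∎

## Appendix B. A well-specified lower bound

We supply the case of Corollary 8 in which $\lambda$ is large. Let $p=\lfloor\gamma\rfloor\ge5$. Let $u$ be the number that a standard normal variable exceeds with probability $1/(2p)$, so that $1\le u\le\sqrt{2\log p}$. Take $\kappa=s^2I$ on $p$ points, with $s^2=p/(200u^2T)\le1$. Then $\gamma_T\le Ts^2/2\le\gamma$.

Draw $f_\circ\sim\mathrm{GP}(0,\kappa)$, a variable $W\sim\mathcal N(0,s^2)$ and a uniform point $S$, independently. Let $f^*$ equal $W$ at $S$ and $f_\circ$ elsewhere. Then $f^*\sim\mathrm{GP}(0,\kappa)$ independently of $S$, so
$$\mathbb E\,\mathrm{Reg}_T=p\,\mathbb E[\mathrm{Reg}_T\mathbf 1\{x^*=S\}].$$

Let $H$ be the event that $\|f_\circ\|_\infty\le su$ and $-W/s\in[u+1/u,\,u+2/u]$. The first condition has probability $(1-1/p)^p\ge1/4$. With $\varphi$ the standard normal density, the second has probability at least
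$$\varphi(u+2/u)/u\ge e^{-4}\varphi(u)/u\ge e^{-4}/(2p).$$
Hence $\Pr(H)\ge c/p$.

Condition on $(f_\circ,W)$ in $H$. Then $x^*=S$ is uniform, all other gaps are at least $s/u$, and $f^*$ differs from $f_\circ$ only at $S$, by at most $4su$. The relative entropy from the history under $f_\circ$ to the history under $f^*$, averaged over $S$, is at most $8s^2u^2T/p\le1/20$.

As in the proof of (17), with probability at least $1/2$ the algorithm queries $S$ at most $T/2$ times. Therefore
$$\mathbb E\,\mathrm{Reg}_T\ge cTs/u\ge c\sqrt{\gamma T}/\log T.\qquad∎$$
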